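# Synchronous Anti-Coordination Games with Uniformly Random Thresholds: The Worst-Case Convergence Exponent Is 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked anti-coordination game, an agent plays 1 when enough of the agents it observes play 0. Consider an undirected, unweighted network with $n$ agents and $m$ edges. Best-response dynamics is known to reach a Nash equilibrium or a 2-cycle in $O(m)$ steps if updates are synchronous, or if they are sequential and agents ignore their own actions. Adversarial thresholds can force $n^{2-o(1)}$ synchronous steps.

We study the same settings with independent, uniformly random thresholds. On **every** network, with high probability, the dynamics converges from **all** initial profiles within $O(\sqrt{mn}\log^5 n)$ steps. Conversely, for each $\varepsilon>0$ there are bipartite networks on which, with high probability, some initial profile needs $n^{3/2-\varepsilon}$ steps. This profile depends on the thresholds, and the sequential case uses a specific update order. Thus uniformly random thresholds lower the worst-case exponent of synchronous dynamics from $2$ to exactly $3/2$.

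## 1 Introduction

Anti-coordination games describe agents who benefit from acting unlike their neighbors, such as drivers choosing routes or firms choosing products. With two actions, a best response is a threshold rule, and repeated play is a dynamical system on the network. A basic question is how long this system takes to settle.

Qiu, Chen, Marathe, Ravi, Rosenkrantz, Stearns and Vullikanti [17] distinguish synchronous games (SyACG) from sequential games (SACG). They also distinguish the *self essential* mode (SE), in which an agent counts its own action, from the *self non-essential* mode (SN), in which it does not. They prove convergence in $O(m)$ steps for SN-SyACG, SE-SyACG and SN-SACG. The fourth class has long limit cycles. Their experiments draw each threshold uniformly at random and converge far sooner than the bound suggests, which leads them to ask whether the bound can be tightened.

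For arbitrary thresholds there is little room, since synchronous dynamics can take $\Omega(n^2/\log^2 n)$ steps [4]. The question is therefore whether the randomness of the thresholds helps by itself, with no assumption on the network. Uniform thresholds are also the standard assumption of the linear threshold model of influence [9]. The usual analysis of that model relies on each agent changing its action at most once, whereas a best-responding agent may change many times.

**Main Contributions**

The following results concern the three convergent classes, on undirected unweighted networks with independent uniform thresholds.

- **Faster convergence on every network.** With probability at least $1-n^{-2}$, the dynamics converges in $O(\sqrt{mn}\log^5 n)$ steps, simultaneously for all initial profiles and all update orders (Theorem 4.5). Up to logarithms, this improves the $O(m)$ bound by the square root of the average degree.

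- **No bad equilibria.** With the same probability, all nearly stable states have almost the same potential (Lemma 4.4). In the SN mode, every Nash equilibrium is within an additive $O(\sqrt{mn}\log^5 n)$ of the optimal potential (Corollary 4.6).

- **A matching exponent.** For each $\varepsilon>0$, there are bipartite networks on which, with high probability, some initial profile needs $n^{3/2-\varepsilon}$ steps (Theorem 5.3). The network and the update order are fixed before the thresholds are drawn, and the initial profile is chosen afterwards.

| Thresholds | Upper bound, every network | Lower bound, some network |
|---|---|---|
| Arbitrary | $O(m)$ [17] | $\Omega(n^2/\log^2 n)$, synchronous [4] |
| Uniformly random | $O(\sqrt{mn}\log^5 n)$ | $n^{3/2-\varepsilon}$ |

**Table 1: Convergence time from the worst initial profile.** The second row is proved here. It holds with high probability for SN-SyACG, SE-SyACG and SN-SACG.

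## 2 Related Work

**Convergence time.** Goles and Olivos [6] and Poljak and Sůra [16] showed that symmetric threshold dynamics has period at most two. The $O(m)$ bound comes from a quadratic potential [5], which we also use; see [1, 17] for games. Kaaser, Mallmann-Trenn and Natale [8] improve the bound for majority dynamics on graphs with many twin vertices. The lower bound of Frischknecht, Keller and Wattenhofer [4] concerns majority dynamics, and it transfers to SN-SyACG through the bipartite double cover. Papp and Wattenhofer give quadratic or nearly quadratic lower bounds for minority processes [13], including from random initial states [14]. Our construction borrows from [4, 13] the idea of repeatedly recharging a long path. The thresholds in those works are deterministic.

**Random thresholds.** Threshold distributions go back to Granovetter [7]. Kempe, Kleinberg and Tardos [9] give an exact description of the progressive process with uniform thresholds, which we use in one gadget. Como, Rossi and Fagnani [3] obtain a mean-field description of threshold dynamics on random networks. Pęski [15] studies equilibrium selection in coordination games with independent thresholds on general networks in which each neighbor has little influence. These works do not bound the time to reach an exact limit cycle on an arbitrary network.

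**Smoothed analysis.** Smoothed bounds for local max-cut, such as [2], perturb every edge weight. Here the edges are fixed and there are only $n$ random variables, so a direct union bound over the $2^n$ profiles is too weak. We instead combine Maurey's sampling method with chaining over brackets [10, 12].

To our knowledge, no subquadratic bound for uniformly random thresholds on arbitrary networks was previously known.

## 3 Preliminaries and Problem Definition

Let $G=(V,E)$ be a simple undirected graph with $n$ vertices, $m$ edges and no isolated vertices. Let $N(v)$ be the open neighborhood of $v$ in the SN mode and the closed neighborhood in the SE mode. Put $D_v=|N(v)|\le n$.

**Update rules.** Agent $v$ has a threshold $\tau(v)\in\{1,\dots,D_v\}$. Its best response is 1 exactly when at least $\tau(v)$ members of $N(v)$ play 0. In a *synchronous* step, all agents respond at once. In a *sequential* step, each agent responds once, in a fixed order. A fixed point is a pure Nash equilibrium (NE).

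The thresholds are *uniformly random* if they are independent and each is uniform on its range. They are drawn once and never change. This is the distribution used in the convergence experiments of [17].

> **Definition 3.1 (Convergence time).** The convergence time of a profile is the number of steps until its trajectory enters a limit cycle. We write $T(G,\tau)$ for the maximum over all initial profiles and, for sequential games, over all update orders.

**Spin form.** Encode action 1 as $+1$ and action 0 as $-1$. Each $u\in N(v)$ casts the *vote* $-x_u$ at $v$. Let the variables $\xi_v$ be independent and uniform on $(-1,1)$, and set
$$\tau(v)=\lceil D_v(1+\xi_v)/2\rceil .$$
These thresholds are uniformly random. Agent $v$ responds with $+1$ exactly when its average vote is at least $\xi_v$.

For a vector $g$ with entries in $[-1,1]$, let $f(g)_v=+1$ if $g_v\ge\xi_v$, and $f(g)_v=-1$ otherwise. For fixed $g$, we have $\mathbb E f(g)=g$.

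**Probabilistic tools.** We use standard scalar concentration inequalities, Donsker's theorem, and the following three facts.

- **(T1) Yurinskii's inequality [18].** Let $X_v$ be independent random vectors in a finite-dimensional space with a seminorm $\|\cdot\|_*$. Suppose $\|X_v\|_*\le K$ and $\sum_v\mathbb E\|X_v\|_*^2\le\sigma^2$. With probability at least $1-e^{-b}$,
$$\Big\|\sum_v X_v\Big\|_*\le\mathbb E\Big\|\sum_v X_v\Big\|_*+O(\sigma\sqrt b+Kb).$$

- **(T2) Symmetrization and contraction [10].** Let $\phi_v$ be independent random 1-Lipschitz functions with $\phi_v(0)=0$, and let $\epsilon_v$ be independent uniform signs. For a finite set $\mathcal A$ of vectors,
$$\mathbb E\max_{a\in\mathcal A}\Big|\sum_v\big(\phi_v(a_v)-\mathbb E\phi_v(a_v)\big)\Big|\le4\,\mathbb E\max_{a\in\mathcal A}\Big|\sum_v\epsilon_va_v\Big|.$$

- **(T3) Live edges [9].** Give each vertex nonnegative incoming weights of total at most 1, and an independent uniform threshold in $[0,1]$. Starting from a seed set, activate a vertex permanently when the weight from its active in-neighbors reaches its threshold. The final active set is distributed as the set reachable from the seeds when each vertex independently keeps at most one incoming edge, chosen with probability equal to its weight.

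## 4 Convergence on Every Network

We show that the dynamics soon reaches a state in which few agents are changing. We then show that the potential of any such state is already close to the minimum. In this section $L=\ln n$, all implicit constants are absolute, and $n$ is sufficiently large.

### 4.1 The potential

To treat the three classes together, use two layers of vertices, $U=V\times\{1,2\}$. Both copies of $v$ inherit $D_v$, $\tau(v)$ and $\xi_v$. Let $A$ be the symmetric matrix on $U$ with
$$A_{(v,i),(u,3-i)}=-1\quad\text{for }u\in N(v),$$
and all other entries zero. Define
$$P=D^{-1}A,\qquad \mu=\sum_{v\in U}D_v=\Theta(m),\qquad Q=\sqrt{\mu n},$$
where $D$ is the diagonal matrix with entries $D_v$.

The *mass* of a vector $z$ on $X\subseteq U$ is $\|z\|_X=\sum_{v\in X}D_v|z_v|$, and $\|z\|=\|z\|_U$. Absolute values and inequalities for vectors and matrices are entrywise. By symmetry of $A$,
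$$\big\|\,|P|\,|z|\,\big\|=\|z\|. \tag{1}$$

Put $\theta_v=2\tau(v)-1-D_v$, so that $|\theta_v-D_v\xi_v|\le1$. The potential of a *state* $x\in\{\pm1\}^U$ is
$$\Psi(x)=-\tfrac12x^{\mathsf T}Ax+\sum_{v\in U}\theta_vx_v .$$
It satisfies $|\Psi|\le3\mu/2$. The best response of coordinate $v$ is the sign of the odd integer $(Ax)_v-\theta_v$. Hence a coordinate that changes to its best response lowers $\Psi$ by at least 2.

For a synchronous game, the layers hold two consecutive profiles, and each step overwrites the older one. For SN-SACG, both layers hold the current profile, and an agent updates both of its copies, which are nonadjacent. In either case, a step that changes a set $S$ of coordinates lowers $\Psi$ by at least $2|S|$. If $S$ is empty, the dynamics is at an NE or on a 2-cycle.

> **Definition 4.1 (Nearly stable state).** A state $x$ is nearly stable if there are $g\in[-1,1]^U$ and $S\subseteq U$ such that
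> $$x=f(g),\qquad |g-Px|\le2|P|\mathbf 1_S,\qquad\|\mathbf 1_S\|\le Q .$$

> **Lemma 4.2.** For all thresholds, every trajectory reaches a nearly stable state in $O(Q)$ steps.

*Proof.* The range of $\Psi$ has length at most $3\mu$. So one of the first $\lceil2Q\rceil$ steps of the two-layer system changes a set $S$ with $|S|\le\mu/Q$. Then $\|\mathbf 1_S\|\le n|S|\le Q$.

Let $x$ be the state after that step, and let $g_v$ be the average vote that coordinate $v$ saw at its latest update. Those votes differ from the current ones only on $S$. Thus $x=f(g)$ and $|g-Px|\le2|P|\mathbf 1_S$. ∎

### 4.2 Nearly stable states have nearly minimal potential

For a fixed input, a best response equals the average vote in expectation. The next lemma recovers a form of this identity for states that depend on the thresholds.

> **Lemma 4.3.** With probability at least $1-n^{-3}$, every nearly stable state satisfies $\|P(x-Px)\|=O(QL^5)$.

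*Proof sketch.* We enclose $g$ in a sequence of coordinatewise intervals whose total mass halves at each stage. At mass $M$, the intervals on vertices of degree about $d$ can be described with about $Q^2/(dM)$ bits. The next refinement changes the random error on those vertices by a term of variance about $dM$. A union bound therefore costs about $Q$ per stage, up to logarithms. The full proof is in Appendix A. ∎

> **Lemma 4.4.** With probability at least $1-n^{-2}$, every nearly stable state satisfies $|\Psi(x)+\mu/2|=O(QL^5)$.

*Proof.* Write $\langle y,z\rangle=\sum_vD_vy_vz_v$. The matrix $P$ is self-adjoint for this inner product. Let $F(h)=\sum_vD_v|h_v-\xi_v|$. For fixed $h\in[-1,1]^U$, uniformity gives
$$\mathbb EF(h)=\tfrac12\big(\mu+\langle h,h\rangle\big).$$

Apply (T2) to each layer, with $\phi_v(a)=|a-D_v\xi_v|-|D_v\xi_v|$ and $a_v=(Ax)_v$. Its right-hand side is at most
$$4\,\mathbb E\sum_u|(A\epsilon)_u|\le4\sum_u\sqrt{D_u}=O(Q).$$
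The subtracted sum $\sum_v|D_v\xi_v|$ has standard deviation $O(Q)$, because $\sum_vD_v^2\le Q^2$. Changing one $\xi_v$ changes $F$ by $O(D_v)$. By McDiarmid's inequality, with probability at least $1-n^{-3}$,
$$F(Px)=\tfrac12\big(\mu+\langle Px,Px\rangle\big)+O(Q\sqrt L)\quad\text{for all states }x. \tag{2}$$

Let $x$ be nearly stable. Then $\langle x,g-\xi\rangle=F(g)$, and $\|g-Px\|\le2Q$ by (1). Replacing each $\theta_v$ by $D_v\xi_v$ changes $\Psi$ by at most $2n=O(Q)$. Hence
$$\Psi(x)=\tfrac12\langle x,Px\rangle-F(Px)+O(Q).$$
Substituting (2) gives
$$\Psi(x)=-\tfrac\mu2+\tfrac12\langle x,P(x-Px)\rangle+O(Q\sqrt L).$$
Lemma 4.3 bounds the middle term. ∎

> **Theorem 4.5.** Consider SN-SyACG, SE-SyACG or SN-SACG on any graph as in Section 3, with uniformly random thresholds. With probability at least $1-n^{-2}$,
> $$T(G,\tau)=O\big(\sqrt{mn}\,\log^5n\big).$$

*Proof.* A minimizer of $\Psi$ is nearly stable, with $S=\emptyset$. On the event of Lemma 4.4, every nearly stable state therefore has potential within $O(QL^5)$ of the minimum. By Lemma 4.2, every trajectory reaches such a state in $O(Q)$ steps. Each further step before convergence lowers $\Psi$ by at least 2. For bounded $n$, the claim follows from $|\Psi|\le 3\mu/2$. ∎

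In the SN mode, $\Phi(C)=\Psi(C,C)/2$ is the usual potential [11] of a profile $C$. If $C$ is an NE, then $(C,C)$ is nearly stable. This gives the following.

> **Corollary 4.6.** In the SN mode with uniformly random thresholds, with probability at least $1-n^{-2}$, every NE $C$ satisfies $\Phi(C)\le\min\Phi+O(\sqrt{mn}\log^5n)$.

**Remark.** The proofs do not use the signs of the nonzero entries of $A$. They apply unchanged when each edge is designated, symmetrically and in advance, as coordinating or anti-coordinating.

## 5 Networks with Slow Convergence

We first build a deterministic weighted network that runs for a long time and tolerates delays. Its nodes are called *gates*. We then replace a gate of total weight $W$ by about $W^{2/3}$ agents with random thresholds. This is possible because, in a dense group of $s$ agents, the threshold counts fluctuate by about $\sqrt s$. Such a fluctuation can hold each agent against $\sqrt s$ outside neighbors, or $s^{3/2}$ edges in total.

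### 5.1 A slow weighted network

Fix an odd integer $r\ge3$ and a power of two $\beta\in[10r,20r)$. Implicit constants in this section may depend on $r$. Let $\ell$ be a large power of two, and now set
$$L=\log_2\ell,\qquad J=\lfloor\log_\beta\sqrt\ell\rfloor,\qquad\gamma_j=4\ell\beta^{j-1},\qquad\Lambda=2r+1 .$$

Gates have values $X_u=\pm1$ and symmetric integer weights $w_{uv}$. Put $W_u=\sum_v|w_{uv}|$. At each step, every gate takes the sign of its *field* $\sum_vw_{uv}X_v$.

**Levels.** Level $j$, for $0\le j\le J$, consists of a *driver* $a_j$ and a path of gates called its *chain*. The edges of a chain are called *links*, and they have weight 1 unless stated otherwise.

A *delay line* is a stretch of $\ell$ gates. A *ramp* at level $j$ is a stretch of gates whose incoming links have weights $1,2,4,\dots,2\gamma_j$. The last gate of a ramp is a *drive gate*.

The chain of level 0 is one delay line. For $j\ge1$, the chain is a delay line followed by $r$ blocks. Each block consists of a ramp, one *wait gate*, and a delay line, in that order.

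**Other edges.**

1. The driver $a_j$ is joined to each gate of its chain except the wait gates, with the weight of that gate's outgoing link. For the last gate of the chain, the weight is 1 if $j<J$ and 0 if $j=J$. The first gate receives one extra unit, so that $a_j$ also serves as its predecessor.
2. For $j\ge1$, the $k$th drive gate of level $j$ is joined to $a_{j-1}$ with weight $(-1)^{k-1}\gamma_j$. The $k$th wait gate is joined to the last gate of level $j-1$ with weight $(-1)^{k-1}$.
3. One further gate $a_*$ is joined to $a_J$ with weight $\gamma_{J+1}$.

Delay-line gates and wait gates are *light*, and all other gates are *heavy*. Initially $a_J$ and $a_*$ equal $+1$, and every other gate equals $-1$. Let $X(t)$ be the resulting trajectory.

> **Lemma 5.1.** There is an integer $T_*$ with $r^J\ell\le T_*=O(\ell^{3/2})$ such that:
>
> (a) Exactly one gate flips in each of the first $T_*$ steps, and none flips later. The gate that flips last has not flipped before.
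>
> (b) The field of each gate $u$ always has absolute value at least $W_u/\Lambda$.
>
> (c) In any run of fewer than $\ell$ consecutive flips, the flipping gates are distinct, and no two of the flips move the field of any gate in opposite directions.
>
> (d) The sum of $W_u^{1/3}$ over all flips of heavy gates is $O(\ell^{5/6}L)$, and $\sum_uW_u^{2/3}=O(\ell L^2)$.

*Proof.* A *pass* of level $j$ in direction $\sigma$ begins with $a_j=\sigma$ and the whole chain equal to $-\sigma$. During the pass, the chain gates turn to $\sigma$ in order. We check that the trajectory consists of nested passes.

An ordinary chain gate with incoming link $\lambda$ and outgoing link $\lambda'$ has field
$$\lambda X_{\rm pred}+\lambda'(X_{a_j}+X_{\rm succ}).$$
Until its successor flips, the second term vanishes, and the gate copies its predecessor with margin $\lambda$. Afterwards all terms agree. The other chain gates behave as follows.

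- A drive gate has $\lambda=2\gamma_j$ and an extra term $\pm\gamma_j$. It behaves in the same way, with margin at least $\gamma_j$.
- For the last gate of level $j<J$, the alternating sum of the wait gates above plays the role of $X_{\rm succ}$. The last gate of level $J$ simply copies its predecessor.
- The $k$th wait gate takes the majority of its predecessor, its successor, and $(-1)^{k-1}$ times the last gate below.

The edges from $a_j$ to its chain have total weight at most $\ell+1$ for $j=0$. For $j\ge1$, the total is at most $(r+1)\ell+1+4r\gamma_j\le5r\gamma_j$. In both cases it is at most $\gamma_{j+1}/2$. So $a_J$ and $a_*$ never flip, and every other driver $a_j$ follows the alternating sum of the drive gates above it, with margin at least $\gamma_{j+1}/2$.

Since $r$ is odd, when the first $k$ of $r$ gates have turned from $-\sigma$ to $\sigma$, their alternating sum is $(-1)^{k-1}\sigma$. Thus the $k$th drive gate starts a pass one level down, in direction $(-1)^{k-1}\sigma$. The $k$th wait gate flips immediately after that pass ends. Its flip also turns the effective successor of the last gate below.

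Induction on $j$ now gives (a), with $r^{J-j}$ passes at level $j$. Each chain has between $\ell$ and $O(\ell)$ gates, which gives the bounds on $T_*$. The margins above give (b).

For (c), note that the sequence of flips consists of whole delay lines separated by junctions. A junction is either a ramp followed by the driver below, or a single wait gate. A run of fewer than $\ell$ flips contains no whole delay line, so it meets at most one junction. Its gates are distinct and lie in at most two levels. Within one level they move in the same direction, and all edges within a level are positive.

The only gates of the run with edges to another level are the ends of the one edge along which activity changes level. Each of these two gates pushes the other in the direction in which the other's level is moving. Any other gate that they affect across levels is a different drive or wait gate, and it has no second neighbor in the run. This proves (c).

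For (d), level $j\geq1$ traverses $r^{J-j+1}$ ramps. Each ramp, together with the driver flip that follows it, contributes $O((\ell\beta^j)^{1/3})$. The total is $O(J\ell^{1/3}\beta^J)=O(\ell^{5/6}L)$. Finally, there are $O(\ell L)$ light gates, each of weight $O(1)$, and $O(L^2)$ heavy gates, each of weight $O(\ell^{3/2})$. ∎

### 5.2 Gates made of agents with random thresholds

Give gate $u$ the *delay* $\Delta_u=1$ if it is light, and $\Delta_u=\lceil L^5W_u^{1/3}\rceil$ if it is heavy. A *pattern* assigns signs to some of the gates. A pattern *forces* $u$ to $\sigma$ if every completion $X$ of it satisfies
$$\sigma\sum_vw_{uv}X_v\ge W_u/\Lambda .$$

> **Lemma 5.2.** Fix a list of at most $\ell^2$ patterns. There is a bipartite graph with $\ell L^{O(1)}$ vertices, none isolated, for which the following holds with probability $1-o(1)$ over the thresholds, for synchronous updates in either mode.
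>
> One can define *admissible* profiles, and what it means for a profile to *show* a sign at a gate, so that:
>
> (i) Every assignment of signs to all gates is shown by some admissible profile. The successor of an admissible profile is admissible.
>
> (ii) Each gate has a vertex on each side of the bipartition that plays one action whenever the gate shows $+1$, and the other action whenever it shows $-1$.
>
> (iii) Say that an admissible profile *pushes* $u$ to $\sigma$ if it shows a listed pattern that forces $u$ to $\sigma$. If a profile pushes $u$ to $\sigma$ and shows $\sigma$ at $u$, then its successor shows $\sigma$ at $u$. If $\Delta_u$ consecutive profiles push $u$ to $\sigma$, then the next profile shows $\sigma$ at $u$.

*Proof sketch.* A heavy gate is a complete bipartite graph. Among many disjoint windows of thresholds, one has fluctuations of a prescribed shape: a flat region with a barrier at each end. The agents in that window act as a switch. Other groups of agents, which can be frozen at either action, supply a bias that places the switch at its operating point. In a light gate, each agent is biased separately, so the gate responds in one step. The full proof is in Appendix B. ∎

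> **Theorem 5.3.** For every $\varepsilon>0$ and all large $n$, there is a bipartite graph $G_n$ with at most $n$ vertices such that, for each of SN-SyACG, SE-SyACG and SN-SACG with uniformly random thresholds,
> $$\Pr\big[T(G_n,\tau)\ge n^{3/2-\varepsilon}\big]\longrightarrow1\qquad(n\to\infty).$$
> For SN-SACG, it suffices to update one side of the bipartition and then the other.

*Proof.* Let $u_k$ be the $k$th gate to flip in Lemma 5.1. Define
$$e_k=\sum_{i\le k}\Delta_{u_i},\qquad\kappa(t)=\max\{k\le T_*:e_k\le t\}.$$
By Lemma 5.1(d), $0\le e_k-k=O(\ell^{5/6}L^6)<\ell$.

Let $\pi_t$ be the pattern that omits the gates $u_k$ with $\kappa(t)<k\le\min(t,T_*)$ and assigns $X_u(t)$ to every other gate $u$. There are $O(\ell^{3/2})$ distinct such patterns. Apply Lemma 5.2 to this list.

The omitted flips form a run of length less than $\ell$. A completion of $\pi_t$ arises from $X(\kappa(t))$ by performing a subset of them. By Lemma 5.1(c), the field of any gate in such a completion lies between its fields at $X(\kappa(t))$ and $X(t)$. Together with Lemma 5.1(b), this gives
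$$X_u(\kappa(t)+1)=X_u(t+1)=\sigma\quad\Longrightarrow\quad\pi_t\text{ forces }u\text{ to }\sigma. \tag{3}$$

Start the synchronous game from an admissible profile showing $X(0)$. We claim that the profile at time $t$ shows $\pi_t$. Assume this up to time $t$, and let $\pi_{t+1}$ assign $\sigma$ to $u$. There are two cases.

- The gate $u$ is not $u_k$ for any $\kappa(t)<k\le t+1$. Then the profile at time $t$ shows $\sigma$ at $u$, and it pushes $u$ to $\sigma$ by (3).
- We have $u=u_k$, where $k=\kappa(t)+1$ and $e_k=t+1$. Then $X_u=\sigma$ at times $k,\dots,t+1$. Each of the $\Delta_u$ times $t'\in[e_{k-1},t]$ satisfies $\kappa(t')+1=k\le t'+1$. By (3), all these profiles push $u$ to $\sigma$.

In both cases, Lemma 5.2(iii) shows that the next profile shows $\sigma$ at $u$. This proves the claim.

The gate $u_{T_*}$ therefore shows $-1$ up to time $T_*-1$, and it shows $+1$ at all times from $e_{T_*}$ on. By Lemma 5.2(ii), no profile before time $T_*$ lies on a cycle.

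For SN-SACG, update side 1 and then side 2. After $t$ steps, side 2 agrees with the synchronous trajectory at time $2t$. The convergence time is therefore at least $T_*/2-1$.

Finally,
$$T_*\ge r^J\ell\ge r^{-1}\ell^{\,1+\frac{\log r}{2\log(20r)}},$$
and the graph has $\ell L^{O(1)}$ vertices. Choose $r$ large in terms of $\varepsilon$. Then choose a power of two $\ell=n/\log^{O(1)}n$ for which the graph has at most $n$ vertices. ∎

## 6 Conclusions and Future Work

For the three convergent classes with uniformly random thresholds, the high-probability convergence time, maximized over networks and initial profiles, is $n^{3/2+o(1)}$. The upper bound holds because a nearly stable state cannot store much more than $\sqrt{mn}$ units of excess potential. The lower bound stores nearly $n^{3/2}$ units in threshold fluctuations and releases them slowly.

Three questions remain open. Our slow profiles depend on the thresholds, so a profile chosen independently of them may converge much faster; our bounds do not explain the very small times measured in [17]. We have shown tightness in terms of $n$, but not for every edge density. It would also be useful to know how the exponent depends on the threshold distribution.

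## References

1. E. M. Adam, M. A. Dahleh, A. Ozdaglar. On threshold models over finite networks. arXiv:1211.0654.
2. O. Angel, S. Bubeck, Y. Peres, F. Wei. Local max-cut in smoothed polynomial time. *STOC*, 2017.
3. G. Como, W. S. Rossi, F. Fagnani. Threshold models of cascades in large-scale networks. arXiv:1604.05490.
4. S. Frischknecht, B. Keller, R. Wattenhofer. Convergence in (social) influence networks. *DISC*, 2013.
5. E. Goles, F. Fogelman-Soulié, D. Pellegrin. Decreasing energy functions as a tool for studying threshold networks. *Discrete Applied Mathematics* 12, 1985.
6. E. Goles, J. Olivos. Periodic behaviour of generalized threshold functions. *Discrete Mathematics* 30, 1980.
7. M. Granovetter. Threshold models of collective behavior. *American Journal of Sociology* 83, 1978.
8. D. Kaaser, F. Mallmann-Trenn, E. Natale. On the voting time of the deterministic majority process. arXiv:1508.03519.
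9. D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.
10. M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
11. D. Monderer, L. S. Shapley. Potential games. *Games and Economic Behavior* 14, 1996.
12. M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability* 15, 1987.
13. P. A. Papp, R. Wattenhofer. Stabilization time in minority processes. *ISAAC*, 2019.
14. P. A. Papp, R. Wattenhofer. Stabilization bounds for influence propagation from a random initial state. arXiv:2107.02076.
15. M. Pęski. Random utility coordination games on networks. *Theoretical Economics* 20, 2025.
16. S. Poljak, M. Sůra. On periodical behaviour in societies with symmetric influences. *Combinatorica* 3, 1983.
17. Z. Qiu, C. Chen, M. V. Marathe, S. S. Ravi, D. J. Rosenkrantz, R. E. Stearns, A. Vullikanti. Networked anti-coordination games meet graphical dynamical systems: Equilibria and convergence. *AAAI*, 2023. arXiv:2301.02889.
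18. V. V. Yurinskii. Exponential inequalities for sums of random vectors. *Journal of Multivariate Analysis* 6, 1976.

# Appendix

## A Additional Material for Section 4

We use the notation of Section 4. The first lemma is a form of Maurey's sampling argument.

For $q>0$, let $\mathcal Y(q)$ be the set of $y\in(q\mathbb Z)^U$ with $\sum_v|y_v|\le26n$. Each such vector is a sum of at most $26n/q$ signed coordinate vectors of length $q$. Hence $\log|\mathcal Y(q)|=O(nL/q)$.

> **Lemma A.1.** If $\sum_v|y_v|\le13n$, then some $\hat y\in\mathcal Y(q)$ satisfies, entrywise,
> $$|A(y-\hat y)|\le2L^{-2}|A||\hat y|+O(qL^3),$$
> $$|A||y|\le2|A||\hat y|+O(qL^3),\qquad|A||\hat y|\le2|A||y|+O(qL^3).$$

*Proof.* Round each $y_v$ independently to an adjacent multiple of $q$, preserving its mean. Then $\mathbb E|\hat y_v|=|y_v|$ and $\operatorname{Var}\hat y_v\le q|y_v|$.

By Bernstein's inequality, with probability greater than $1/2$, the $v$th entries of both $A(y-\hat y)$ and $|A|(|y|-|\hat y|)$ are bounded in absolute value, for all $v$, by
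$$O\Big(\sqrt{qL(|A||y|)_v}+qL\Big)\le L^{-2}(|A||y|)_v+O(qL^3).$$
These bounds imply the three inequalities. By Markov's inequality, $\hat y\in\mathcal Y(q)$ with probability at least $1/2$. ∎

### Proof of Lemma 4.3

**Scales.** Put $R=QL^5$ and $\rho=R/n$. We may assume $R\le\mu$, since $\|P(x-Px)\|\le2\mu$ always holds.

For $j\ge0$ with $d_j:=2^j\rho\le n$, define
$$U_j=\{v\in U:d_j\le D_v<2d_j\},\qquad H_j=\bigcup_{k\ge j}U_k .$$
The vertices outside $H_0$ have total degree at most $2R$.

Put $M_i=2^{-i}\mu$, and choose $I$ with $R\le M_I<2R$. The index $j$ and the index $i\in\{0,\dots,I\}$ each take $O(L)$ values. Set
$$q_{ij}=\frac{d_jM_i}{\mu L^4},\qquad b_{ij}=\frac{nL}{q_{ij}}=\frac{Q^2L^5}{d_jM_i}.$$
Then $b_{ij}\ge L^5$ and $b_{ij}d_j\le Q$.

**A seminorm.** Let $B=\sum_{v\in U}\sqrt{D_v}\le\sqrt2\,Q$. Define
$$\|z\|_*=\min_{z=\zeta+y}\Big(B\max_v\frac{|(A\zeta)_v|}{\sqrt{D_v}}+\sum_v\max(D_v,\rho)\,|y_v|\Big).$$

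**Extensions.** Given $c\in[-1,1]^H$ with $H\subseteq U$, put $\bar H=U\setminus H$. Extend $c$ to a vector $\bar c$ on $U$ by
$$\bar c_{\bar H}=\sum_{t\ge0}P_{\bar H\bar H}^{\,t}P_{\bar HH}\,c .$$
Since $|P|$ is stochastic, this series is dominated by a hitting probability. Thus $|\bar c|\le1$, and $\bar c=P\bar c$ on $\bar H$.

**Codes.** A *code* chooses two vectors $\hat y_{ij},\hat s_{ij}\in\mathcal Y(q_{ij})$ for each $i<I$ and each $j$. It determines centers $c^i$ and radii $e^i$ on $H_0$, without reference to the thresholds, as follows.

Start with $c^0=0$ and $e^0=1$. Let $\bar c^{\,ij}$ be the extension of the restriction of $c^i$ to $H_j$. On $U_j$, let $c^{i+1}$ be $P(\bar c^{\,ij}+\hat y_{ij})$, clipped to $[-1,1]$. Define the radius on $U_j$ by
$$D_ve^{i+1}_v=4(|A||\hat s_{ij}|)_v+\frac{R\sqrt{D_v}}{10B}+2L^{-2}(|A||\hat y_{ij}|)_v+Cq_{ij}L^3, \tag{4}$$
where $C$ is a sufficiently large absolute constant.

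On $U_j$, the triple $(c^{i-1},c^i,e^i)$ depends only on code entries $(i',j')$ with $i'<i$ and $j'\ge j$. The corresponding values $b_{i'j'}$ sum to at most $2b_{ij}$. So this triple has $\exp(O(b_{ij}))$ possible values.

**The good event.** Write $\eta(c)=f(c)-c$ on $H_0$ and $\eta(c)=0$ elsewhere, with the convention $\eta(c^{-1})=0$. We claim that with probability at least $1-n^{-3}$, the following two bounds hold for all codes and all $i,j$. First,
$$\sum_{v\in U_j}D_v\mathbf 1\big[|\xi_v-c^i_v|\le e^i_v\big]=O\big(\|e^i\|_{U_j}+Q\big). \tag{5}$$
Second, if $i=0$ or $\|c^i-c^{i-1}\|_{U_j}\le3M_i$, then
$$\big\|\mathbf 1_{U_j}\big(\eta(c^i)-\eta(c^{i-1})\big)\big\|_*=O(QL^{5/2}). \tag{6}$$

Fix a triple, and group the two copies of each vertex into one independent summand. The indicator in (5) has mean at most $e^i_v$. Since $b_{ij}d_j\le Q$, Bernstein's inequality gives (5) with failure probability $\exp(-C'b_{ij})$, for any desired constant $C'$.

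In (6), the coordinates are centered and bounded by 4. For $i\ge1$, they have variance at most $2|c^i_v-c^{i-1}_v|$, and for $i=0$ they have variance 1. So (T1) applies with $K=O(d_j)$ and $\sigma^2=O(d_jM_i)$.

To bound the expected seminorm, take $y=0$ in its definition. Each entry $(A\zeta)_v$ is then a sum of at most $D_v$ independent, bounded, centered variables. Hoeffding's inequality bounds the expectation by $O(B\sqrt L)$. With failure probability $\exp(-C'b_{ij})$, the seminorm is therefore
$$O\Big(Q\sqrt L+\sqrt{b_{ij}d_jM_i}+b_{ij}d_j\Big)=O(QL^{5/2}).$$
A union bound over the triples and over $i,j$ proves the claim.

From now on, fix thresholds for which (5) and (6) hold. Fix a nearly stable state $x$, with $g$ and $S$ as in Definition 4.1. Call a code *accurate through stage $i$* if, for all $k\le i$,
$$|g-c^k|\le e^k\ \text{ on }H_0,\qquad\|e^k\|_{H_0}\le M_k .$$
Every code is accurate through stage 0.

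> **Claim A.2.** If some code is accurate through stage $i$, then $x-g=\zeta+z$, where
> $$|(A\zeta)_v|\le\frac{R\sqrt{D_v}}{10B}\ \text{ for all }v,\qquad\|z\|=O(M_i),\qquad\sum_v|z_v|\le9n .$$
> In particular, $\|P(x-g)\|=O(M_i)$.

*Proof.* Accuracy gives $\|c^k-c^{k-1}\|_{H_0}\le3M_k$ for $1\le k\le i$. Summing (6) over $O(L^2)$ pairs of indices yields
$$\|\eta(c^i)\|_*=O(QL^{9/2})\le R/10 .$$
So $\eta(c^i)=\zeta+z_0$, where $\zeta$ is as required, $\|z_0\|\le R/10$, and $\sum_v|(z_0)_v|\le n/10$.

The remainder $z_1=x-g-\eta(c^i)$ has entries bounded by 4. Its mass outside $H_0$ is $O(R)$. On $H_0$, it equals $f(g)-f(c^i)-(g-c^i)$. The vectors $f(g)$ and $f(c^i)$ differ only where $|\xi_v-c^i_v|\le e^i_v$. By (5), $\|z_1\|=O(M_i+LQ+R)=O(M_i)$. Take $z=z_0+z_1$.

The last assertion follows from $\|P\zeta\|\le R/10$ and (1). ∎

> **Claim A.3.** If $i<I$ and some code is accurate through stage $i$, then some code is accurate through stage $i+1$.

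*Proof.* Keep the code entries of the earlier stages, and take $\zeta,z$ from Claim A.2. Fix $j$, and write $H=H_j$ and $w=g-\bar c^{\,ij}$. Then $|w|\le2$ and $\|w\|_H\le M_i$. On $\bar H$,
$$w=(g-Px)+P(x-g)+Pw .$$
Hence $\|w\|_{\bar H}\le\big\||P||w|\big\|_{\bar H}+O(M_i)$. By (1),
$$\big\||P||w|\big\|_H=\|w\|_H+\|w\|_{\bar H}-\big\||P||w|\big\|_{\bar H}=O(M_i).$$
So even if $w$ has large mass on vertices of low degree, it has little effect on $H$.

Put $y=w+z$. Then
$$x=\bar c^{\,ij}+\zeta+y,\qquad\sum_v|y_v|\le13n,\qquad\big\||P||y|\big\|_H=O(M_i).$$
Choose $\hat y_{ij}$ and $\hat s_{ij}$ by applying Lemma A.1, with $q=q_{ij}$, to $y$ and to $\mathbf 1_S$. We have
$$g-P(\bar c^{\,ij}+\hat y_{ij})=(g-Px)+P\zeta+P(y-\hat y_{ij}).$$
After multiplication by $D_v$, the three terms on the right are bounded by the first three terms of (4), up to $O(q_{ij}L^3)$. Clipping cannot increase the distance to $g$. Thus $|g-c^{i+1}|\le e^{i+1}$ on $U_j$.

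It remains to bound the mass of the radii. Sum (4) over $v\in U_j$ and over all $j$. Use the last inequality of Lemma A.1, together with $\sum_j|U_j|d_j\le\mu$. The four terms give
$$\|e^{i+1}\|_{H_0}\le O(LQ)+\frac R{10}+O(M_i/L)+O(M_i/L).$$
Since $M_i\ge2R$, this is at most $M_i/2$ for large $n$. ∎

By Claim A.3, some code is accurate through stage $I$. Claim A.2 then gives $\|P(x-g)\|=O(R)$. Also $\|P(g-Px)\|\le2Q$. Adding these bounds proves Lemma 4.3. ∎

## B Additional Material for Section 5

We prove Lemma 5.2, in the notation of Section 5. We build a random bipartite graph, independent of the variables $\xi_v$, for which the conclusion holds with joint probability $1-o(1)$. Averaging then gives a fixed graph. All union bounds below range over $\ell^{O(1)}$ events.

### Two simplifications

On a bipartite graph, negate the spins and the variables $\xi_v$ on side 2. Each neighbor $u$ now casts the vote $x_u$, and the $\xi_v$ remain independent and uniform. The SE mode adds one further vote at each vertex. We ignore ties, which have probability zero.

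We may also assume that all gate weights are nonnegative. Replace each gate $u$ by two gates $(u,+)$ and $(u,-)$, representing $X_u$ and $-X_u$. Join $(u,\sigma)$ to $(v,\sigma\operatorname{sgn}w_{uv})$ with weight $|w_{uv}|$. A pattern that forces $u$ then forces both copies to the corresponding signs. We say that $u$ shows a sign when both copies show their corresponding signs.

### The graph

Let $\delta>0$ be a sufficiently small constant, depending on $\Lambda$. Put $K=L^2$. For a gate $u$, put
$$s=s_u=\big\lceil(L^{12}W_u)^{2/3}\big\rceil\ge L^8,\qquad Z=Z_u=K\sqrt s/\delta .$$

- A light gate has $s$ vertices on each side and no internal edges. Each of its vertices is a separate *cell*.
- A heavy gate is a complete bipartite graph with $Ks$ vertices on each side. Each side is one cell.
- A vertex of gate $u$ and a vertex of gate $v$ on opposite sides are joined independently with probability $L^{12}w_{uv}/(s_us_v)\le1$.

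We have
$$\sum_v\frac{L^{12}w_{uv}}{s_u}\in\big[(1-o(1))\sqrt{s_u},\ \sqrt{s_u}\,\big]. \tag{7}$$
So a vertex of $u$ has at most $K\sqrt s=\delta Z$ expected neighbors in other gates.

A cell with $k$ vertices also receives $L^5$ private *anchors*. Each anchor is a complete bipartite graph with
$$h=\big\lceil L^{20}(kZ)^{2/3}\big\rceil$$
vertices on each side. For both kinds of gate, $h\ge Z$. Join each cell vertex independently to each opposite-side vertex of the cell's anchors. Choose the common probability so that its expected number of neighbors outside its gate is exactly $Z$. Anchors account for at least $(1-\delta)Z$ of this number.

The total number of vertices is $L^{O(1)}\sum_uW_u^{2/3}=\ell L^{O(1)}$.

For a gate vertex $v$, put $t_v=\bar D\xi_v$, where $\bar D$ is its expected degree. Thus $\bar D=Z$ in a light gate and $\bar D=Ks+Z$ in a heavy gate.

### Labeling the gate vertices

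Using only the variables $\xi_v$, we label each gate vertex as *core*, *loose*, or *frozen* at a specified sign. We also assign a target *bias* $b$ to each cell. We will ensure that each side of a gate has $(1\pm3\delta)s$ core vertices and at most $3\delta s$ loose vertices, and that
$$|b|\le(1-2\delta)Z. \tag{8}$$

**Light gates.** A vertex with $|\xi_v|\le1-2\delta$ is core and has bias $t_v$. The other vertices are loose and have bias 0. Chernoff's bound gives the required counts. The gate *shows* $\sigma$ if all its core vertices equal $\sigma$.

**Heavy gates.** For side $i$, define
$$F_i(t)=\sum_{v\text{ on side }i}\operatorname{sgn}(t-t_v).$$
Given a center $p$, put $g_i(y)=F_i(p+y)-F_i(p)$. Let $s'=(1+\delta)s$. Call $p$ *good* if, for both sides,
$$
\begin{aligned}
g_i(y)&\ge y-\delta\sqrt s\quad(-s'\le y\le s), &\qquad g_i(s')&\le s'-2\sqrt s,\\
g_i(y)&\le y+\delta\sqrt s\quad(-s\le y\le s'), &\qquad g_i(-s')&\ge-s'+2\sqrt s .
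\end{aligned}
\tag{9}
$$

Fix $\lfloor K/3\rfloor$ candidate centers in $[-\bar D/2,\bar D/2]$, spaced $3s$ apart. We show that one of them is good with high probability.

Temporarily replace the points $t_v$ on each side by a Poisson process on $[-\bar D,\bar D]$ of intensity $Ks/(2\bar D)$. The events that the candidates are good become independent. By Donsker's theorem, as $s\to\infty$, the process
$$a\longmapsto\frac{g_i(as)-as}{\sqrt s},\qquad|a|\le1+\delta,$$
converges to $\sqrt2\,\mathcal B(a)-a/\delta$, where $\mathcal B$ is two-sided Brownian motion.

Let $\psi$ vanish on $[-1,1]$, equal $\mp3$ at $\pm(1+\delta)$, and be linear on the two remaining intervals. If the process stays within $\delta$ of $\psi$, then (9) holds. Brownian motion has full support among continuous paths vanishing at 0. So for large $s$, each candidate is good with probability at least a positive constant depending only on $\delta$.

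Condition on both sides having exactly $Ks$ points, an event of probability $\Omega(1/(Ks))$. In the original model, the probability that no candidate is good is then at most $O(Ks)e^{-\Omega(L^2)}$. Hence every heavy gate has a good center with high probability. Fix one such center $p$ for each heavy gate.

Vertices with $|t_v-p|\le s$ are core. Vertices with $t_v<p-s'$ are frozen at $+1$, and those with $t_v>p+s'$ are frozen at $-1$. The rest are loose. By (9), each side has $s\pm\delta\sqrt s$ core vertices and at most $\delta s$ loose vertices.

The gate *shows* $+1$ if all its vertices with $t_v\le p+s$ equal $+1$. It *shows* $-1$ if all its vertices with $t_v\ge p-s$ equal $-1$.

The bias of side $i$ is $p-F_{3-i}(p)$. For each candidate center, Hoeffding's inequality gives, with high probability,
$$|p-F_i(p)|\le|p|Z/\bar D+O(\sqrt{KsL})\le Z/2+o(Z).$$
So (8) holds.

### Freezing the anchors

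Put $e=\sqrt h/L^5\ge L^5$. An anchor vertex has at most $kZ/h\le\sqrt h/L^{30}$ expected neighbors outside its anchor. With high probability, every anchor vertex therefore receives at most $h+e$ votes, including its own in the SE mode.

For a sign $\sigma$, let $Y^\sigma$ be the largest subset of an anchor in which every vertex $v$ has at least $(h+e)(1+\sigma\xi_v)/2$ neighbors. If all of $Y^\sigma$ equals $\sigma$, then it stays so forever, whatever the other vertices do.

The complement of $Y^\sigma$ is the final active set of the process in (T3), with the following data. The thresholds are $(1-\sigma\xi_v)/2$, each anchor edge has weight $1/(h+e)$, and every vertex receives weight $e/(h+e)$ from an extra seed.

A vertex is active exactly when the path obtained by following live edges backwards reaches the seed before repeating a vertex. This path survives $t$ steps with probability $O(\exp(-\Omega(t^2/h)))$. At each step it reaches the seed with probability at most $e/h$. Hence
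$$\Pr[v\notin Y^\sigma]=O(e/\sqrt h)=O(L^{-5}).$$

The $L^5$ anchors of a cell are independent. By Chernoff's bound, with probability $1-e^{-\Omega(L^2)}$, at most an $L^{-3}$ fraction of their vertices lie outside $Y^+\cap Y^-$.

Choose a sign $\sigma$ for each anchor, and declare $Y^\sigma$ frozen at $\sigma$. A profile is *admissible* if all frozen vertices, in gates and in anchors, have their specified signs.

We choose the anchor signs to realize the target biases. At a cell vertex, the expected total vote from frozen vertices of other gates has absolute value at most $\delta Z$. Each anchor contributes at most $Z/L^5$, and together the anchors supply at least $(1-\delta)Z$ expected neighbors. By (8), the signs can be chosen so that the expected total vote from all frozen vertices outside the gate is
$$b+O(Z/L^3)=b+o(\sqrt s).$$
Unfrozen anchor vertices account for $o(\sqrt s)$ expected neighbors. These expectations are over the random edges. All the choices depend only on the variables $\xi_v$.

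### The votes at a gate vertex

Condition on the variables $\xi_v$. Fix a vertex $v$ of a gate $u$, and a pattern that is either listed or empty. Consider the admissible profiles that show this pattern.

To bound the vote from outside the gate, keep the frozen vertices, and the core vertices of the specified gates, at their signs. Set all other vertices to $-1$ for a lower bound, or to $+1$ for an upper bound. Each bound is a signed sum of independent edge indicators, with variance at most $Z$. With high probability, all these sums and all degrees of gate vertices are within $O(\sqrt{ZL})=o(\sqrt s)$ of their means. In particular, there are no isolated vertices.

Let $I_v$ be the total vote from the neighbors of $v$ in its own gate, and let $b$ be the bias of its cell. By (7) and the counts of core and loose vertices,
$$(\text{total vote at }v)-D_v\xi_v=I_v+b-t_v+\sqrt s\,(\varphi+\omega). \tag{10}$$
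Here $\varphi$ lies between the extreme values of $\sum_{u'}w_{uu'}X_{u'}/W_u$ over completions $X$ of the pattern. The error satisfies $|\omega|\le C_0\delta$ for an absolute constant $C_0$, and it includes the extra vote of the SE mode. The next spin of $v$ is the sign of (10).

Choose $\delta$ so that $(C_0+3)\delta<1/\Lambda$.

### Verification of Lemma 5.2

**Light gates.** At a core vertex, $I_v=0$ and $b=t_v$. By (10), a gate that is pushed to $\sigma$ shows $\sigma$ one step later.

**Frozen vertices of heavy gates.** Let $y_i$ be the sum of the spins on side $i$, minus $F_i(p)$. For a vertex $v$ on side $i$, expression (10) becomes
$$y_{3-i}-(t_v-p)+\sqrt s\,(\varphi+\omega). \tag{11}$$
In an admissible profile, $g_i(-s')\le y_i\le g_i(s')$. So $|y_i|\le s'-2\sqrt s$ by (9). The empty pattern gives $|\varphi+\omega|<2$. Therefore (11) is negative when $t_v>p+s'$ and positive when $t_v<p-s'$. Every frozen vertex keeps its sign, and admissibility is preserved.

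**Switching of heavy gates.** Suppose the gate is pushed to $+1$, and put $y=\min(y_1,y_2)\ge-s'$. By (11), every vertex with $t_v-p\le y+2\delta\sqrt s$ becomes $+1$. By (9), the next value of $y$ is at least
$$\min(y+2\delta\sqrt s,\ s)-\delta\sqrt s .$$
So while the push continues, $y$ grows by at least $\delta\sqrt s$ per step until it is at least $s-\delta\sqrt s$. From that point on, each step produces a profile that shows $+1$. The whole process takes
$$O(\sqrt s/\delta)=O(L^4W_u^{1/3})\le\Delta_u$$
steps.

A gate that already shows $+1$ has $y_i\ge g_i(s)\ge s-\delta\sqrt s$. It therefore continues to show $+1$ when pushed to $+1$. The argument for $-1$ is symmetric. This proves (iii).

To show a given assignment of signs, put each frozen vertex at its specified sign and every other gate vertex at the sign of its gate. Together with the preservation of admissibility, this proves (i). Any core vertices on the two sides witness (ii). ∎
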